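# Coherent Readings Attain the Optimal Acquisition Exponent for Noisy Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Further readings of a source can make noisy parity fitting tractable. For interaction order $k\ge3$, $n$ signs per block and mean degree $d$, the known budget has order $n/d^{1/(k-2)}$. We prove that $n/d^{2/(k-2)}$ readings, up to a power of $\log d$, suffice in quantum polynomial time if each reading is taken in superposition. The readings may have any fixed noise rate and may all precede the data. No adaptive strategy has a better exponent unless the known subexponential algorithms for noisy parity can be improved. A reduction from noisy 3-XOR shows that classical readings taken before the data need the larger budget, for every efficient solver. For triples near the spectral threshold, polylogarithmically many coherent readings suffice where $\sqrt n$ such classical readings do not, assuming noisy 3-XOR is hard there.

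## 1 Introduction

A new measurement can shorten a computation whose answer is already fixed by the data. Soltanalian [1] proves this for noisy parity fitting. At logarithmic mean degree $d$, order $n/d^{1/(k-2)}$ readings of the source make the exact optimum computable, and local inference fails with fewer. That paper leaves open how few readings an arbitrary efficient procedure needs.

There is a natural floor. Without readings, the best known algorithms take time exponential, up to logarithmic factors, in
$$\ell_*=n/d^{2/(k-2)}$$
[2, 3, 4]. A solver using far fewer than $\ell_*$ readings would improve on them, since its readings could be guessed. The local budget equals $\sqrt{n\ell_*}$. It exceeds $\sqrt n$ even when $\ell_*$ is polylogarithmic.

We show that the two scales belong to two kinds of measurement. A reading that interrogates many addresses in superposition reaches the floor $\ell_*$. Classical readings chosen without the data remain at $\sqrt{n\ell_*}$, even when a quantum computer processes them. Table 1 compares the budgets for triples.

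| Mean degree | Classical readings needed | Coherent readings sufficient |
|---|---|---|
| $c\log n$ | $\Omega(n/\log n)$ | $O(n\log\log n/\log^2n)$ |
| $n^{1/2-\theta}$, $0<\theta<1/2$ | $\Omega(n^{1/2+\theta})$ | $O(n^{2\theta}\log n)$ |
| $\sqrt n/\log^a n$, $a>10$ | $\Omega(\sqrt n\log^an)$ | $O(\log^{2a+1}n)$ |

*Table 1. Readings taken before the data are seen. The lower bounds assume hardness of noisy 3-XOR. The upper bounds are unconditional.*

The coherent readings occupy $o(n)$ qubits, so they cannot describe the source. They supply a state that appears hard to prepare from the data. The data then protect the useful property of this state while it is measured polynomially many times.

## 2 The fixed objective and the two kinds of reading

We use the model of [1]. The source $X=(X_{i,j})$ consists of $k$ blocks of $n$ independent fair signs. For an assignment $x$ and an address $e\in[n]^k$, put $T_e(x)=\prod_i x_{i,e_i}$ and $T_e=T_e(X)$.

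The *target* is a uniform set $H$ of $m=dn$ addresses with labels $Y_e=T_e\eta_e$. The error signs $\eta_e$ are independent with mean $\mu$. The task is to attain
$$\mathrm{OPT}=\max_xF_Y(x),\qquad F_Y(x)=\sum_{e\in H}Y_eT_e(x).$$
The overlap in block $i$ is $q_i(x)=\langle x_i,X_i\rangle/n$. Throughout, $k\ge3$ and $\mu,\rho\in(0,1)$ are fixed, $d\to\infty$, and $d=o(n^{k/2-1})$. Above this range, spectral methods need no readings.

**Measurement access.** A *classical reading* returns $T_e$ at a chosen address, times a fresh error sign of mean $\rho$. A *coherent reading* applies the unitary
$$|e,a\rangle\mapsto(T_e\zeta_e)^a|e,a\rangle,\qquad a\in\{0,1\},$$
where the signs $\zeta_e$ are independent with mean $\rho$ and are redrawn at every use. On the input $|e\rangle|+\rangle$ this gives exactly a classical reading. The $i$th *reference fiber* consists of the addresses equal to $1$ outside position $i$.

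**Hardness hypotheses.** The three theorems below are unconditional. Two hypotheses turn the reductions among them into lower bounds.

*Hypothesis A.* For every fixed $\epsilon>0$, no quantum algorithm without readings attains OPT with probability bounded away from zero in time $n^{O(1)}\exp(\ell_*d^{-\epsilon})$.

This says that the known tradeoff between density and time has the right exponent. Schmidhuber and Hastings [4] prove the corresponding low-degree bound in the model without blocks.

Noisy 3-XOR at density $\Delta$ and bias $\nu$ has a uniform secret $w\in\{\pm1\}^N$ and $\lceil\Delta N\rceil$ independent samples. Each gives three uniform distinct indices and the product of their signs, times an error of mean $\nu$ [5, 6].

*Hypothesis B at density $\Delta$.* For every fixed $\nu<1$, no polynomial-time quantum algorithm recovers $w$ with probability bounded away from zero.

Polynomial-time algorithms are known only for $\Delta=\Omega(\sqrt N)$.

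## 3 How many coherent readings suffice?

**Theorem 1 (Coherent acquisition).** Put $\iota=1$ for odd $k$ and $\iota=2$ for even $k$. There is a polynomial-time quantum algorithm that uses
$$O\big(\ell_*(\log d)^{\iota/(k-2)}\big)$$
coherent readings. They are taken in parallel, on the reference fibers, before the target is seen. With probability $1-o(1)$ its output has absolute overlap $1-o(1)$ in every block. If $m=\lceil cn\log n\rceil$ for a fixed $c>0$, or if $d/\log n\to\infty$, the output attains OPT with probability $1-o(1)$.

**Where the exponent comes from.** Divide each block into $\ell$ buckets of size $b$, and spend one reading on each bucket. The reading leaves a superposition of an empty bucket and one particle whose amplitudes carry the noisy source signs.

For even $k$, an observation defines an operator that creates particles at half of its endpoints and removes particles at the other half. Sum these operators with the observed labels. The signal and the variance of the sum both have order $mb^{-k/2}$. The logarithm of the dimension has order $\ell\log b$.

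The sum is therefore close to its mean on every state once $d$ exceeds a constant times $b^{k/2-1}\log b$. This gives the stated number $\ell\approx n/b$ of readings. At odd order we first pair observations that share an endpoint.

**How a small state yields all the signs.** Regard the normalized sum as a Hamiltonian. The state left by the readings has energy bounded away from zero. Every state of about that energy has pair correlations aligned with the source.

We may therefore let measurements change the state, provided that they preserve its energy. A weak measurement made during a long evolution under the Hamiltonian does this. Repeating it estimates all the pair correlations from a single copy. An eigenvector computation and a few votes then recover the signs.

The Hamiltonian is a variant of the Kikuchi matrices of [3, 7]. Pairing at odd order is standard [2, 8], and our rule for discarding colliding entries resembles one in [4]. The quantum algorithms of [9, 4] build a guiding state from the target alone and gain a quartic speedup within subexponential time.

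Measuring a single copy under the protection of a Hamiltonian goes back to [10], with algorithmic forms in [11, 12]. Those results use a spectral gap, which we do not have. The idea of preserving a value instead of a state comes from the state repair of Chiesa, Ma, Spooner and Zhandry [13]. The contribution here is to combine these tools so that $\ell$ noisy readings replace a computation in dimension exponential in $\ell$.

## 4 Can any strategy use fewer?

**Theorem 2 (Replacing the source).** Suppose a polynomial-time quantum algorithm attains OPT with probability $p$ using at most $Q$ coherent readings, where $1\le Q\le n$. The readings may be adaptive and may depend on the target. Then a quantum algorithm without readings attains OPT with probability $p-o(1)$ in time $n^{O(1)}(\mathrm en/Q)^{kQ}$.

If $Q\le\ell_*d^{-2\epsilon}$, then $kQ\log(\mathrm en/Q)=o(\ell_*d^{-\epsilon})$. Under Hypothesis A, the least budget for polynomial-time exact optimization in the regimes of Theorem 1 is consequently
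$$n/d^{\,2/(k-2)+o(1)}.$$

The proof runs the solver on an independent source, as in the replacement experiment of [1]. The comparison uses the dimension count of Farhi, Goldstone, Gutmann and Sipser [14].

## 5 What can classical readings achieve?

Put $z_*=(k-1)^{-1/(k-2)}$ and $B_k=k(z_*-z_*^{k-1})$. At logarithmic degree, [1, Theorem 1] attains OPT with
$$(B_k+\epsilon)\frac{n}{\rho^2(\mu^2d)^{1/(k-2)}}\tag{1}$$
classical fiber readings chosen independently of the target. Its converse covers local estimators. The next result covers all efficient ones.

**Theorem 3 (Classical readings can be simulated).** Fix $0<\epsilon<B_k$ and let $d\le\sqrt n/\log^2n$. Suppose a polynomial-time quantum algorithm takes at most
$$(B_k-\epsilon)\frac{n}{\rho\,(\mu d)^{1/(k-2)}}\tag{2}$$
classical fiber readings before seeing the target. Its addresses may depend on earlier replies. Suppose that, with probability at least $\epsilon$, it has absolute overlap at least $\epsilon$ in some block.

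Then, for some fixed $\nu<1$, a polynomial-time quantum algorithm solves noisy 3-XOR with $N=kn$ and $\Delta=d(\log n)^{2k+4}$, with probability at least $\epsilon/k-o(1)$. The same holds for readings at arbitrary addresses if (2) is divided by $k$.

Attaining OPT implies overlap tending to one, so the theorem applies to exact optimization. Under Hypothesis B, nonlocal inference cannot improve the order of (1). The coefficients in (1) and (2) differ by the factor $\rho\mu^{1/(k-2)}$, which tends to one as the noise decreases.

**Why the readings do not help.** The reduction chooses the read signs itself, together with all signs they determine through the observations. Below (2), this set stays small. Observations with two remaining endpoints join the other coordinates into small components. Each component receives one unknown sign from the 3-XOR secret. Every other observation involves at least three of these signs and can be built from 3-XOR samples.

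The constant $B_k$ is the peeling threshold of [15]. Giving one sign to each component follows the random-cluster coupling [16]. Multiplying samples to change their order is the resolution step studied in [17].

**Corollary 4 (Separation).** Let $k=3$ and $d=\lfloor\sqrt n/\log^an\rfloor$ with $a>10$ fixed. Then $O(\log^{2a+1}n)$ coherent readings suffice for exact optimization in polynomial time. Under Hypothesis B at density $d\log^{10}n$, a polynomial-time solver that takes classical readings before seeing the target needs $\Omega(\sqrt n\log^an)$ of them.

This and the other rows of Table 1 follow by substitution in Theorems 1 and 3.

**What if the probes are measured first?** The algorithm keeps its quantum state until the target arrives. Against low-degree tests, no earlier measurement can replace this storage. For the next statement, draw the $m$ addresses independently. Let $\mathbb E_0$ and $\mathrm{Var}_0$ refer to the law in which the labels are replaced by independent fair signs.

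**Proposition 5 (Classical summaries).** Let $Z$ be the outcome of any measurement, made without the target, on $Q$ qubits whose state depends only on the source. Suppose $Q=o(n/m^{1/k})$ and $D=o(\ell_*)$. Let $f$ have degree at most $D$ in the labels, with coefficients depending arbitrarily on $Z$ and the addresses. Then $|\mathbb Ef-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$.

In our range $n/m^{1/k}\ge\sqrt n$. In the setting of Corollary 4, the proposition thus covers every measurement of our probes. The proof adapts the hypercontractive argument for hidden matching [18].

## 6 Discussion

The target determines the optimum under either kind of access. The separation therefore concerns how much computation a measurement saves. Up to logarithmic factors, $Q$ coherent readings replace a search of cost $\exp(Q)$, and Theorem 2 shows that they cannot replace more. Under Hypothesis B, classical readings taken in advance need about $\sqrt{nQ}$ to do the same.

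The algorithm needs quantum memory and a large polynomial running time. It does not match the near-linear work of [1]. Theorem 3 does not cover classical addresses chosen after inspecting the target; for these we prove only Theorem 2. The power of $\log d$ in Theorem 1 and the noise factor between (1) and (2) remain open.

## Guide to the proofs

Appendix A gives the measurement procedure, and Appendix B uses it to prove Theorem 1. Appendices C, D and E prove Theorem 2, Theorem 3 and Proposition 5.

**Notation used in the proofs.** High probability means probability $1-o(1)$. Constants may depend on $k,\mu,\rho,\epsilon$. For a state $\sigma$, write $\|A\|_\sigma=(\operatorname{tr}\sigma A^\dagger A)^{1/2}$. This seminorm satisfies $\|AB\|_\sigma\le\|A\|\|B\|_\sigma$ and $|\operatorname{tr}\sigma A|\le\|A\|_\sigma$.

Since $m^2/n^k\to0$, the mask is within total variation distance $o(1)$ of $m$ independent uniform addresses. Hoeffding's inequality and a union bound over $2^{kn}$ assignments then give, with high probability,
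$$\max_x\Big|F_Y(x)/m-\mu\prod_iq_i(x)\Big|=O(d^{-1/2}).\tag{3}$$

**Cited results.**

*Matrix Bernstein* [19, Theorem 1.6]. Let $Z_t$ be independent centered square matrices of dimension $\mathcal N$, with $\|Z_t\|\le2$. Suppose $\sum_t\mathbb EZ_t^\dagger Z_t$ and $\sum_t\mathbb EZ_tZ_t^\dagger$ have norm at most $\Lambda$. Then
$$\Pr\Big\{\Big\|\sum_tZ_t\Big\|\ge u\Big\}\le2\mathcal N\exp\Big(-\frac{u^2}{2\Lambda+4u/3}\Big).$$

*Sparse simulation* [20]. Let $A$ be Hermitian on polynomially many qubits, with polynomial norm. Suppose the nonzero entries of any row can be listed in polynomial time. Then $\mathrm e^{-\mathrm iA}$, with or without a control, can be implemented in polynomial time to any inverse-polynomial error.

*Verification radius* [1, Theorem 4]. For $m=\lceil cn\log n\rceil$ there are constants $\delta_0>0$ and $R_*$ with the following property. With high probability, every assignment of score at least $(\mu-\delta_0)m$ that no change of at most $R_*$ signs improves attains OPT.

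## A Estimation at constant energy

**Lemma 6.** Let $K,O_1,\dots,O_s$ be Hermitian, with $\|O_a\|\le1$, and let $0<\eta<1$. There is a procedure that takes one copy of a state $\sigma$ and returns numbers $\hat o_1,\dots,\hat o_s$. There is a state $\omega$, depending on its measurement record, such that
$$\Pr\{\max_a|\hat o_a-\operatorname{tr}\omega O_a|>\eta\}\le\eta$$
and, for every real $E$,
$$\mathbb E|\operatorname{tr}\omega K-E|\le\|K-E\|_\sigma+\eta .$$
The procedure has $\tau=\lceil8s^2\eta^{-4}\log(2s/\eta)\rceil$ rounds. Each uses controlled applications of $\mathrm e^{-2\mathrm i\tau K}$ and of one $\mathrm e^{-\mathrm i(2\tau K+\eta O_a)}$.

*Proof.* In round $t$, choose $a_t\in[s]$ uniformly and prepare a control qubit in $|+\rangle$. According to the control, apply
$$U_0=\mathrm e^{-2\mathrm i\tau K}\quad\text{or}\quad U_1=\mathrm e^{-\mathrm i(2\tau K+\eta O_{a_t})}.$$
Measure the Pauli $Y$ operator on the control, with outcome $y_t=\pm1$. Return
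$$\hat o_a=-\frac{s}{\eta\tau}\sum_ty_t\mathbf 1\{a_t=a\}.$$

Let $\sigma_t$ be the state before round $t$, conditional on the earlier record. Define
$$\bar\sigma_t=\int_0^1\mathrm e^{-2\mathrm iu\tau K}\sigma_t\,\mathrm e^{2\mathrm iu\tau K}du,\qquad\omega=\frac1\tau\sum_t\bar\sigma_t .$$

**Accuracy.** Given the past and $a_t=a$, the mean of $y_t$ is $\operatorname{Im}\operatorname{tr}\sigma_tU_0^\dagger U_1$. Duhamel's formula gives
$$\Big\|U_0^\dagger U_1-I+\mathrm i\eta\int_0^1\mathrm e^{2\mathrm iu\tau K}O_a\,\mathrm e^{-2\mathrm iu\tau K}du\Big\|\le\eta^2/2 .$$
That mean is therefore within $\eta^2/2$ of $-\eta\operatorname{tr}\bar\sigma_tO_a$.

It follows that the conditional means of the terms of $\hat o_a$, given the past, add to within $\eta/2$ of $\operatorname{tr}\omega O_a$. Each term has magnitude at most $s/(\eta\tau)$. The Azuma–Hoeffding inequality bounds the probability of a further deviation $\eta/2$ by $2\exp(-\tau\eta^4/(8s^2))\le\eta/s$. Take a union bound over $a$.

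**Energy.** The unitary $U_0$ commutes with $K$. The unitary $U_1$ commutes with $K+\eta O_{a_t}/(2\tau)$, so $\|[K,U_1]\|\le\eta/\tau$.

Keep the random choice and the control in a fresh quantum register. One round is then an isometry $V$ with $\|(K\otimes I)V-VK\|\le\eta/\tau$. Applying this to a purification shows that one round increases $\|K-E\|_{\mathbb E\sigma_t}$ by at most $\eta/\tau$. Hence, for every $t\le\tau$,
$$\mathbb E|\operatorname{tr}\sigma_tK-E|\le\big(\mathbb E\operatorname{tr}\sigma_t(K-E)^2\big)^{1/2}\le\|K-E\|_\sigma+\eta .$$
Finally, $\operatorname{tr}\bar\sigma_tK=\operatorname{tr}\sigma_tK$. Average over $t$. ∎

## B Acquisition with coherent readings

This appendix proves Theorem 1. Condition on the source throughout.

### B.1 Batches and probes

Put $p=m/(6n^k)$. A *batch* is an array $Y\in\{0,\pm1\}^{[n]^k}$ with independent entries satisfying $\mathbb EY_e=p\mu T_e$ and $\mathbb EY_e^2=p$.

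Five independent batches have total size at most $m$ with high probability. They also have disjoint supports with high probability, since $p^2n^k\to0$. Given their sizes and disjointness, they are distributed as disjoint random parts of the target. The algorithm can therefore cut five independent batches from the target, with total variation error $o(1)$.

For a small constant $\kappa\in(0,1)$, chosen below, set
$$b=\Big\lfloor\big(\kappa d^2/(\log d)^\iota\big)^{1/(k-2)}\Big\rfloor,\qquad\ell=\lfloor n/b\rfloor,\qquad r=\lfloor k/2\rfloor .$$
Then $b\to\infty$ and $b=o(n)$. In particular, $\ell\to\infty$ and $\ell b\sim n$. Divide $[\ell b]$ into $\ell$ buckets of size $b$.

Let $z_{i,j}$ be the entry of $T$ at position $j$ of the $i$th reference fiber. Then $z_i=\pm X_i$, and $T_e=g\prod_iz_{i,e_i}$ for a fixed sign $g$.

For a block $i$ and a bucket, prepare the following input. Put amplitude $2^{-1/2}$ on one basis vector with control $0$. Put amplitude $(2b)^{-1/2}$ on each of the bucket's fiber addresses with control $1$. After one reading and a relabeling of basis vectors, the state is
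$$\frac1{\sqrt2}\Big(|0\rangle+\frac1{\sqrt b}\sum_{j\text{ in the bucket}}z_{i,j}\zeta_j|j\rangle\Big).$$

The $\ell$ buckets of one block form a *register*. Prepare a register for each of the blocks $1,\dots,2r$. If $k$ is odd, prepare this whole collection twice. The number of registers is $R=k$ or $R=2(k-1)$, and the number of readings is $R\ell$, as claimed. Let $\sigma$ be the joint state, averaged over the reading errors. It is a product over buckets and does not depend on the target.

On a register, let $a_j=|0\rangle\langle j|$ act on the bucket containing $j$. Then
$$\sum_ja_j^\dagger a_j\preceq\ell I,\qquad\sum_ja_ja_j^\dagger\preceq\ell bI.\tag{4}$$
For the analysis only, define on a register of block $i$
$$M_i=\frac1{\ell\sqrt b}\sum_jz_{i,j}a_j .$$
This is the average of $\ell$ operators of norm one on different buckets. Each has mean $\rho/2$ in $\sigma$. Thus
$$\|M_i\|\le1,\qquad\|M_i-\rho/2\|_\sigma\le\ell^{-1/2},\qquad\|M_i^\dagger-\rho/2\|_\sigma\le\ell^{-1/2}.\tag{5}$$

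Put $P=M_1^\dagger\otimes\cdots\otimes M_r^\dagger\otimes M_{r+1}\otimes\cdots\otimes M_{2r}$. Let $(\beta,P_*)=(g\mu,P)$ for even $k$, and $(\beta,P_*)=(\mu^2,P\otimes P)$ for odd $k$. Finally, put
$$E=\beta(\rho/2)^R,\qquad\delta=|E|/4 .$$

### B.2 A Hamiltonian from the target

**Lemma 7.** For sufficiently small fixed $\kappa$, two batches determine a Hermitian matrix $K$ that meets the conditions for sparse simulation. With high probability,
$$\|K-\beta(P_*+P_*^\dagger)/2\|\le\delta,\qquad\|K-E\|_\sigma=o(1).$$

*Proof.* For $f\in[\ell b]^{2r}$, put
$$A_f=a_{f_1}^\dagger\otimes\cdots\otimes a_{f_r}^\dagger\otimes a_{f_{r+1}}\otimes\cdots\otimes a_{f_{2r}}.$$
Each $A_f$ is a $0$–$1$ matrix with at most one nonzero entry in each row and column. The position of a nonzero entry determines $f$, so different $A_f$ have disjoint supports.

Let $\lambda=p\ell^{2r}b^r$ and $z_f=\prod_{i\le2r}z_{i,f_i}$. By (4) and the definition of $M_i$,
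$$p\sum_fA_f^\dagger A_f\preceq\lambda I,\qquad p\sum_fA_fA_f^\dagger\preceq\lambda I,\qquad p\sum_fz_fA_f=\lambda P.\tag{6}$$
In particular, each row and column meets the supports of at most $\lambda/p$ of the $A_f$. The absolute row and column sums of $P$ are at most one.

We construct a sum $W=\sum_tZ_t$ of independent matrices with $\|Z_t\|\le1$, and a number $\Lambda$, such that
$$\Big\|\sum_t\mathbb EZ_t^\dagger Z_t\Big\|\le\Lambda,\qquad\Big\|\sum_t\mathbb EZ_tZ_t^\dagger\Big\|\le\Lambda,\qquad\|\mathbb EW/\Lambda-\beta P_*\|=o(1).\tag{7}$$

**Even order.** Use the first batch and take $W=\sum_fY_fA_f$ and $\Lambda=\lambda$. Then (7) follows from (6). Here $\Lambda/\ell\sim d\,b^{1-k/2}/6$.

**Odd order.** Now $\lambda\sim d\,b^{-(k-1)/2}/6$, which tends to zero by the choice of $b$. For each index $j\in[n]$ of the last block, form $\sum_fY_{(f,j)}A_f$ from the first batch. Keep an entry only if it is the sole nonzero entry in both its row and its column. Call the result $W_j$.

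Then $\|W_j\|\le1$. The matrices $\mathbb EW_j^\dagger W_j$ and $\mathbb EW_jW_j^\dagger$ are diagonal, with entries at most $\lambda$.

The other entries in the row or column of a given entry come from other addresses. An entry is therefore discarded independently of its own value, with probability at most $2\lambda$. This probability does not depend on $j$. Consequently
$$\mathbb EW_j=g\mu z_{k,j}\lambda(P+\Xi),$$
where $\Xi$ has absolute row and column sums at most $2\lambda$. Thus $\|\Xi\|\le2\lambda$.

Construct $W_j'$ in the same way from the second batch. Take
$$W=\sum_{j\in[n]}W_j\otimes W_j',\qquad\Lambda=n\lambda^2 .$$
The summands are independent, and $\mathbb EW=\mu^2\Lambda(P+\Xi)^{\otimes2}$. This proves (7). Here $\Lambda/\ell\sim d^2b^{2-k}/36$.

**Concentration.** Set $K=(W+W^\dagger)/(2\Lambda)$. Its norm is polynomial. The nonzero entries of any row can be listed in polynomial time by scanning the batches.

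In both cases the choice of $b$ gives $\Lambda\ge\ell\log d/(40\sqrt\kappa)$ for large $n$. The logarithm of the dimension is $R\ell\log(b+1)\le6k\ell\log d$. Centering the summands does not increase the variance bounds in (7). Matrix Bernstein gives
$$\Pr\{\|W-\mathbb EW\|\ge\delta\Lambda/2\}\le2\exp(6k\ell\log d-\delta^2\Lambda/11).$$
This tends to zero for small $\kappa$. Together with (7), it proves the first assertion.

For the second, independence and (7) give $\mathbb E\|W-\mathbb EW\|_\sigma^2\le\Lambda$, and the same holds for $W^\dagger$. Since $\Lambda\to\infty$, we have $\|K-\mathbb EK\|_\sigma=o(1)$ with high probability.

Replace the $R$ factors of $P_*$ by $\rho/2$ one at a time. By (5), $\|P_*-(\rho/2)^R\|_\sigma\le R/\sqrt\ell$. The same bound holds for $P_*^\dagger$. Hence $\|\mathbb EK-E\|_\sigma=o(1)$. ∎

### B.3 From energy to overlap

Choose one register for each of the blocks $1,\dots,k-1$. Apply Lemma 6 to $K$ and $\sigma$, with $\eta=n^{-2}$ and all observables $(a_j^\dagger a_{j'}+a_{j'}^\dagger a_j)/2$ on these registers. Sparse simulation implements the procedure in polynomial time, with total error $o(1)$.

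By Lemma 7 and Markov's inequality, $|\operatorname{tr}\omega K-E|\le\delta$ with high probability. The norm bound in Lemma 7 then gives
$$|\operatorname{tr}\omega P_*|\ge\gamma,\qquad\gamma=\tfrac12(\rho/2)^R .$$
For each chosen register, either $P_*$ or $P_*^\dagger$ has the form $CM_i$ with $\|C\|\le1$. Therefore $\|M_i\|_\omega\ge\gamma$.

Define the real symmetric matrix $G_{jj'}=\ell^{-1}\operatorname{Re}\operatorname{tr}\omega a_j^\dagger a_{j'}$ on this register. For real $u$,
$$u^\top Gu=\ell^{-1}\Big\|\sum_ju_ja_j\Big\|_\omega^2 .$$
Thus $G\succeq0$, and (4) gives $\operatorname{tr}G\le1$. For the unit vector $v=(z_{i,j})_{j\le\ell b}/\sqrt{\ell b}$, we have $v^\top Gv=\|M_i\|_\omega^2\ge\gamma^2$.

With high probability the procedure gives a symmetric estimate with $\|\hat G-G\|\le1/n$. For large $n$, at most $4/\gamma^2$ eigenvalues of $\hat G$ exceed $\gamma^2/2$. If $\Pi$ projects onto their eigenvectors, then
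$$\gamma^2-1/n\le v^\top\hat Gv\le\gamma^2/2+(1+1/n)\|\Pi v\|^2 .$$
So $\|\Pi v\|^2\ge\gamma^2/4$, and one of these eigenvectors $u$ has $\langle u,v\rangle^2\ge\gamma^4/16$.

Pad the eigenvectors with zeros. For every $i<k$ we now have a list of constantly many unit vectors. One of them satisfies $|\langle u_i,X_i\rangle|=\Omega(\sqrt n)$.

### B.4 From overlap to the exact optimum

Suppose unit vectors $u_{i'}$ with $|\langle u_{i'},X_{i'}\rangle|=\Omega(\sqrt n)$ are given for all $i'\ne i$. Using a fresh batch, estimate coordinate $(i,j)$ by the sign of
$$\sum_{e:\,e_i=j}Y_e\prod_{i'\ne i}u_{i',e_{i'}} .$$
The mean is $p\mu X_{i,j}\prod_{i'\ne i}\langle u_{i'},X_{i'}\rangle$, and the variance is at most $p$.

Up to a sign common to the block, Chebyshev's inequality bounds the error probability by $O(1/(pn^{k-1}))=O(1/d)$. If the $u_{i'}$ are normalized sign vectors, the scalar Bernstein inequality improves this to $\mathrm e^{-\Omega(d)}$.

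For every choice of one vector from each list, perform three votes:

1. Estimate block $k$ from the third batch.
2. Estimate the other blocks from the fourth batch, using the chosen vectors and the normalized estimate of block $k$.
3. Estimate all blocks again from the fifth batch, using the normalized sign vectors just obtained.

Include each result both with and without its first block reversed. Keep the candidate of highest score.

With high probability, one candidate has $\prod_iq_i=1-o(1)$. By (3), the retained candidate has score $(\mu-o(1))m$ and absolute overlap $1-o(1)$ in every block.

**Logarithmic degree.** If $m=\lceil cn\log n\rceil$, apply improving changes of at most $R_*$ signs until none remains. There are at most $m$ changes, each found in polynomial time. The cited verification radius shows that the result attains OPT. The score only increases, so (3) preserves the overlap.

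**Larger degree.** If $d/\log n\to\infty$, a union bound shows that with high probability one candidate has tensor exactly $T$. It remains to check that $T$ is optimal. We use the union bound that [1] gives for triples.

Put $h=1-\sqrt{1-\mu^2}$. A competitor that disagrees with $T$ on a fraction $\phi=(1-\prod_iq_i)/2$ of all addresses ties or wins with probability at most $\mathrm e^{-hm\phi}$.

If $\prod_iq_i\le0$, then $\phi\ge1/2$. Otherwise reverse an even number of blocks to make every $q_i$ positive. If $t\ge1$ wrong signs remain, then $\phi\ge t/(kn)$. The total failure probability is at most
$$2^{kn}\mathrm e^{-hm/2}+\sum_{t\ge1}(kn)^t\mathrm e^{-hdt/k}=o(1).$$
This proves Theorem 1. ∎

## C Replacing the source

*Proof of Theorem 2.* Fix the target and the errors of all readings. Defer all measurements, and run the algorithm with readings from an arbitrary source $x$. Each reading raises the degree of the amplitudes in $x$ by at most $k$.

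Project the final state onto the outputs that attain OPT. The result has the form $\sum_{|A|\le kQ}x^A\varphi_A$, where $x^A=\prod_{v\in A}x_v$ and the vectors $\varphi_A$ do not depend on $x$. The number of terms is at most $\mathcal M=(\mathrm en/Q)^{kQ}$.

Let $P(x)$ be the squared norm of this vector. For uniform $x'$, the Cauchy–Schwarz inequality and Parseval's identity give
$$P(X)\le\mathcal M\sum_A\|\varphi_A\|^2=\mathcal M\,\mathbb E_{x'}P(x').$$
The inequality persists after averaging over the reading errors.

Readings from a known source $x'$ can be simulated in polynomial time. Make $\lceil n\mathcal M\rceil$ runs with independent uniform sources, and keep the highest score. Given the target and $X$, the success probability is at least $1-\mathrm e^{-nP(X)}\ge(1-\mathrm e^{-n})P(X)$. Average over the target and $X$. ∎

## D Simulating classical readings

This appendix proves Theorem 3. Identify the set $V$ of $kn$ coordinates with the variables of the 3-XOR instance, whose secret is $w$.

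### D.1 Separating signal from noise

Choose $\nu<1$ so close to one that
$$\nu^{k-2}>\mu,\qquad(B_k-\epsilon)\nu^{-(k-1)/(k-2)}<B_k-\epsilon/2 .$$
Put $d'=\mu d/\nu^{k-1}$, $L=(d')^{1/(k-2)}$ and $J=\lceil\log^2n\rceil$.

A *pool* has an independent Poisson number of observations at each address, with mean $d'/n^{k-1}$. Its labels have bias $\nu^{k-2}$.

A pool yields a target as follows. Shuffle it. For each of the $m$ target observations, take the next pool member with probability $\mu/\nu^{k-2}$. Otherwise take a uniform address with a fair label. The expected demand is $\nu d'n$ and the expected supply is $d'n$. With high probability the pool suffices and the addresses are distinct. It is therefore enough to simulate the readings and a pool.

Draw a uniform assignment $X^0$. Answer a reading at $e$ by $T_e(X^0)$ with probability $\rho$, and by a fair sign otherwise. Let $S$ be the set of endpoints of the readings answered in the first way.

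Apart from the $k$ coordinates of index $1$, each fiber reading contributes at most one coordinate. A general reading contributes at most $k$. By (2) and binomial concentration, with high probability
$$|S|\le(B_k-\epsilon/2)n/L .$$
Fix such an $S$, and draw the pool addresses independently of the readings.

### D.2 Closures remain small

Call $U\subseteq V$ *closed* if no pool observation has exactly one endpoint outside $U$. Write $\mathrm{cl}(\cdot)$ for the least closed superset. Put $a_n=n/(L\log^{3/2}n)$, which tends to infinity.

**Lemma 8.** With high probability, $|\mathrm{cl}(S\cup A)|\le kn/L$ for every $A\subseteq V$ with $|A|\le a_n$.

*Proof.* Fix $A$, and declare $S\cup A$ active. Process the active coordinates one at a time. After each, reveal the addresses with at least $k-1$ processed endpoints. Activate the last endpoint of every observation found.

Stop after at most $t=\lfloor kz_*n/L\rfloor$ steps. If $t_i$ processed coordinates lie in block $i$, Maclaurin's inequality bounds the number of revealed addresses by
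$$n\sum_i\prod_{i'\ne i}t_{i'}\le nk(t/k)^{k-1}.$$
Counts at newly revealed addresses are independent of the past. The number of observations found is thus stochastically dominated by a Poisson variable of mean $kz_*^{k-1}n/L$.

If the closure has more than $t$ coordinates, the number found exceeds $t-|S\cup A|$. By the definition of $B_k$, this is at least $(kz_*^{k-1}+\epsilon/3)n/L$ for large $n$. That event has probability $\exp(-\Omega(n/L))$.

There are $\exp(O(a_n\log n))=\exp(o(n/L))$ choices of $A$. Since $z_*<1$, a union bound proves the lemma. ∎

### D.3 Exposing the short observations

For a closed set $U$, let $G_U$ be the graph on $V\setminus U$ whose edges come from observations with exactly two endpoints outside $U$.

If $U'\supseteq U$ is also closed, it contains both or neither of the ends of each such edge. So each component of $G_U$ either lies in $U'$ or lies within one component of $G_{U'}$.

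Start with $A=\varnothing$, and repeat the following steps.

1. Set $U=\mathrm{cl}(S\cup A)$. Reveal all addresses with at most two endpoints outside $U$. Computing the closure requires no other addresses.
2. If a component of $G_U$ has more than $J$ coordinates, add one of them to $A$ and return to step 1.
3. Otherwise reveal all unrevealed addresses with two endpoints in a common component. If they carry no observations, stop. If they do, add all endpoints of these observations to $A$ and return to step 1.

**Lemma 9.** With high probability the final set satisfies $|U|\le kn/L$.

*Proof.* The components containing a given coordinate at successive visits to step 3 are nested and have size at most $J$. Over the whole run, step 3 therefore examines at most $knJ$ pairs of coordinates.

Each pair lies in at most $n^{k-2}$ addresses. The number of observations found in step 3 is dominated by a Poisson variable of mean $kJd'$. With high probability, this step adds at most $2k^2Jd'$ coordinates to $A$ in total. That number is $o(a_n)$, because $L=O(d)$ and $d^2\le n/\log^4n$.

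Each addition in step 2 puts more than $J$ new coordinates in the closure. Consider the first time that the number of these additions exceeds $kn/(LJ)$. At that time $|A|=o(a_n)$, while the closure has more than $kn/L$ coordinates. This contradicts Lemma 8.

Hence $|A|\le a_n$ throughout, and Lemma 8 bounds the final set. ∎

When the procedure stops, it has three further properties:

- Every component of $G_U$ has at most $J$ coordinates.
- Every revealed observation has either no endpoint outside $U$, or exactly two, lying in one component.
- Every unrevealed address has at least three endpoints outside $U$, all in different components.

Conditional on the run, the unrevealed addresses carry independent Poisson counts with their original mean. We generate these counts from the 3-XOR instance.

### D.4 Filling in the remaining observations

For $v\notin U$, let $\pi(v)$ be the least coordinate in its component. Define the simulated source by
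$$X_v=X_v^0\quad(v\in U),\qquad X_v=X_v^0\,w_{\pi(v)}\quad(v\notin U).$$
At each revealed observation, $T_e(X)=T_e(X^0)$. The reduction can label it directly.

**Samples of higher order.** Set aside half of the 3-XOR samples. Order the indices of every sample at random. Sort the other half into queues by their first index.

To produce a sample of order $j$, where $3\le j\le k$, start with one sample from a uniform queue. While the tuple has length less than $j$, let $u$ be its last index and take an unused sample $(u,v,v')$ from queue $u$. Replace $u$ by $v,v'$ and multiply the labels.

Discard the result if its indices are not distinct, which has probability $o(1)$. Add independent noise to lower the bias from $\nu^{j-2}$ to $\nu^{k-2}$.

With unlimited queues, the resulting samples are independent given $w$. By permutation symmetry, each is at a uniform tuple of $j$ distinct indices. We need $O(mJ^k)$ of them. By symmetry and Chernoff's inequality, every queue receives $O(dJ^k)$ requests and holds $\Omega(\Delta)$ samples, with high probability. Since $dJ^k=o(\Delta)$, no queue is exhausted.

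**Assigning addresses.** For a tuple $\mathbf c$ of $j$ distinct indices, let $\mathcal E(\mathbf c)$ be the set of unrevealed addresses whose endpoints outside $U$, in block order, are mapped by $\pi$ to $\mathbf c$. These sets partition the unrevealed addresses, and $|\mathcal E(\mathbf c)|\le J^jn^{k-j}$.

For each $j$, produce a Poisson number of samples so that every tuple has mean count $d'J^jn^{1-j}$. The total is $O(mJ^k)$ with high probability.

Keep a sample at $\mathbf c$ with probability $|\mathcal E(\mathbf c)|/(J^jn^{k-j})$. Assign it to a uniform address $e\in\mathcal E(\mathbf c)$, and multiply its label by $T_e(X^0)$. By Poisson thinning, the unrevealed addresses receive independent counts of mean $d'/n^{k-1}$. Their labels equal $T_e(X)$ times independent errors of mean $\nu^{k-2}$.

**The joint law.** Condition on $w$, the pool addresses, and the reading transcript, including which replies were fair signs. The signs of $X^0$ outside $S$ are then independent and fair.

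The assignment $X$ differs from $X^0$ by reversing a fixed set of these signs, because $S\subseteq U$. So $X$ and $X^0$ have the same conditional law. The source $X$, the readings and the target therefore have the required joint law, up to total variation error $o(1)$.

### D.5 Recovering the secret

Run the solver to obtain $\hat x$, and choose a uniform block $i$. With probability at least $\epsilon/k-o(1)$, both $|\langle\hat x_i,X_i\rangle|\ge\epsilon n$ and $|U|=o(n)$.

For $c\in V$, let $u_c$ be the sum of $\hat x_vX_v^0$ over coordinates $v\notin U$ of block $i$ with $\pi(v)=c$. Then $|u_c|\le J$ and $|\langle u,w\rangle|\ge\epsilon n/2$.

Use the samples set aside. With high probability, each $c$ is the first index of $\Omega(\Delta)$ of them. For such a sample $(c,v,v')$ with label $y$, the product $yu_vu_{v'}$ has magnitude at most $J^2$ and mean
$$\nu w_c\,\frac{(\langle u,w\rangle-u_cw_c)^2-\sum_{v\ne c}u_v^2}{(N-1)(N-2)} .$$
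The fraction is bounded below by a positive constant.

By Hoeffding's inequality, the sum of these products has the sign of $w_c$, except with probability $\exp(-\Omega(\Delta/J^4))=o(1/n)$. A union bound recovers all of $w$. This proves Theorem 3. ∎

## E Measuring before the target arrives

*Proof of Proposition 5.* Let $X,X'$ be independent draws from the law of the source given $Z$. In this appendix, put $q_i=\langle X_i,X_i'\rangle/n$.

Expand $f$ in label monomials, which are orthonormal under the null law. The Cauchy–Schwarz inequality and independence of the addresses give
$$|\mathbb Ef-\mathbb E_0f|^2\le\mathrm{Var}_0f\,\sum_{t=1}^D\binom mt\mu^{2t}\,\mathbb E\Big(\prod_iq_i\Big)^t .\tag{8}$$

Let $h_Z$ be the density of $X_i$ given $Z$, relative to the uniform law. If the measurement has effects $\Pi_z$, then
$$\mathbb E\|h_Z\|_\infty\le\sum_z\max_x\Pr(Z=z\mid X=x)\le\sum_z\operatorname{tr}\Pi_z=2^Q .$$

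For $u\ge0$, put $\theta=\tanh u$. The Bonami–Beckner inequality states that $\sum_A\theta^{|A|}\hat h(A)^2\le\|h\|_{1+\theta}^2$. Since $\|h_Z\|_1=1$, it gives
$$\mathbb E[\mathrm e^{\pm unq_i}\mid Z]=(\cosh u)^n\sum_A(\pm\theta)^{|A|}\hat h_Z(A)^2\le\mathrm e^{nu^2/2}\|h_Z\|_\infty^{2\theta/(1+\theta)} .$$
The last exponent is at most $\min(1,2u)$. Jensen's inequality yields $\mathbb E\,\mathrm e^{\pm unq_i}\le\exp(nu^2/2+2uQ)$.

Hence $\Pr\{n|q_i|>2Q+y\}\le2\mathrm e^{-y^2/(2n)}$ for $y\ge0$. For $s\ge1$ it follows that
$$(\mathbb E|q_i|^s)^{1/s}\le C\big(Q/n+\sqrt{s/n}\big).$$
Apply Hölder's inequality with $s=kt$, and use $\binom mt\le(\mathrm em/t)^t$. The $t$th term of the sum in (8) is at most
$$\Big(C'm(Q/n)^k+C'(D/\ell_*)^{k/2-1}\Big)^t .$$
The base tends to zero, so the sum is $o(1)$. ∎
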